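# A sharp threshold in the number of fixed effects for block Gibbs samplers in Bayesian linear mixed models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a conditionally conjugate prior, the posterior of a linear mixed model is usually sampled with a two-block Gibbs sampler. Abrahamsen and Hobert [*Bernoulli* **23** (2017) 459–478] proved that this sampler is geometrically ergodic under conditions that do not involve the fixed effects matrix $X$. We determine when polynomial running time can likewise be guaranteed for all $X$. Suppose that $N$ observations are generated from the model, and that one random factor has $n\asymp N$ levels, while the other variance components are much better identified. If $X$ has at most $(1-\varepsilon)n$ columns, or merely at most that many non-negligible singular values, then the sampler converges in $O(N^2)$ iterations. Nothing else is assumed about $X$. For every $p\ge(1+\varepsilon)n$, and so for every $p>N$, there is an $X$ with $p$ columns for which it needs $e^{cN}$ iterations. This happens even when the chain starts at the true variance components and the prior mean of $\beta$ is the true $\beta$. For general bounded, identifiable designs, the threshold is located up to a constant factor.

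## 1. Introduction

Consider the linear mixed model with $r$ random factors,
$$Y=X\beta+\sum_{i=1}^r Z_iu_i+e.$$
Here $X$ is $N\times p$, $Z_i$ is $N\times q_i$, and $e\sim \mathrm N_N(0,v_0I)$ and $u_i\sim \mathrm N_{q_i}(0,v_iI)$ are independent. Write $Z=(Z_1\ \cdots\ Z_r)$, $v=(v_0,\dots,v_r)$ and $\theta=(\beta,u_1,\dots,u_r)$. We use the standard proper prior, under which $\beta\sim\mathrm N_p(\mu,\Sigma)$ and $1/v_i\sim\mathrm{Gamma}(a_i,b_i)$ independently. The block Gibbs sampler draws alternately from $\theta\,|\,v,y$ and from $v\,|\,\theta,y$. Let $d_m(v)$ be the total variation distance between the posterior and the law of the $m$th iterate when the chain starts at $v$.

The chain is *geometrically ergodic* if $d_m(v)\le M(v)\gamma^m$ for some finite function $M$ and some $\gamma<1$. Sufficient conditions were given by Johnson and Jones [8] and by Román and Hobert [15, 16] for $X$ of full column rank. Abrahamsen and Hobert [1] (hereafter A&H) removed every assumption on $X$, with the case $p>N$ in mind. Heavy-tailed random effects are treated in [5]. These results say nothing about how $M$ and $\gamma$ depend on $X$, so they leave open whether the sampler can be run to convergence for every $X$.

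Questions of this kind belong to convergence complexity analysis [14]. Fast convergence is known for random effects models without covariates [13, 17, 18], and for two-level models with a fixed number of global parameters [2]. The closest result is that of Jin and Hobert [7], who consider $n$ groups and $p=O(n)$ covariates under a flat prior. They show that the convergence rate tends to zero, provided that the covariates are well conditioned within groups and the group sizes grow faster than $n^2$. Where these results apply, their bounds are much better than $N^2$. None of them covers an unrestricted $X$, or a growing number of covariates with bounded group sizes.

We now describe our setting. Put $n=q_1$. The data come from the model with variance components $v^*\in(0,\infty)^{r+1}$ and regression vector
$$\beta^*=\mu+\Sigma^{1/2}(\xi+\zeta),\qquad \xi\sim\mathrm N_p(0,S),\quad 0\preceq S\preceq I,\quad \|\zeta\|^2\le\eta n. \tag{1}$$
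Here $\xi$ is independent of $u$ and $e$, the vector $\zeta$ is fixed, and $\eta\in(0,1]$ is a small constant. Thus the prior may be wider than the truth. The case $S=0$ gives a fixed $\beta^*$, and the case $S=I$, $\zeta=0$ gives a draw from the prior. Let $\operatorname{rank}_\eta(X)$ be the number of singular values of $X\Sigma^{1/2}$ that exceed $\eta$. It is at most $\operatorname{rank}(X)$.

Fix $\varepsilon\in(0,1/2]$ and a compact set $\mathcal K\subset(0,\infty)^{r+1}$ of starting values. Given constants $c,C>0$, we call the sampler

- *fast* if, with probability at least $1-e^{-cN}$ over the data, $d_m(v)\le e^{-cN}$ for all $v\in\mathcal K$ and all $m\ge CN^2$;
- *slow* if, with probability at least $1-e^{-cN}$ over the data, $d_m(v)\ge1-e^{-cN}$ for all $v\in\mathcal K$ and all $1\le m\le e^{cN}$.

**No constant in this paper depends on $n$, $p$, $X$, $\mu$, $\Sigma$, $S$ or $\zeta$.** The following consequence of Theorems 1 and 2 in Section 3 concerns the random intercept model.

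**Corollary 1.** *Let $Z$ be the indicator matrix of $n$ groups whose sizes lie between constants $g_-\ge1$ and $g_+$, with $N/n\ge100\,g_+/g_-$. There are $\eta,c,C>0$ such that the following hold for all large $n$.*

1. *The sampler is fast for every $X$ with $\operatorname{rank}_\eta(X)\le(1-\varepsilon)n$, and in particular for every $X$ with $p\le(1-\varepsilon)n$.*
2. *For every $p\ge(1+\varepsilon)n$ and every $\mu$ and $\Sigma$, there is an $X$ for which the sampler is slow when $\beta^*=\mu$.*

So the critical number of covariates is the number of groups, which is far below the sample size. In part 1, $X$ may be collinear, confounded with the groups, and of any scale. It may also have full row rank, if its singular values decay. The chains in part 2 satisfy the conditions of A&H, so they are geometrically ergodic.

Theorem 1 gives the same exact threshold for any $r$, provided that the other variance components are much better identified than $v_1$. Without that proviso, we still obtain the order of the threshold. Let $K_0=I$ and $K_i=Z_iZ_i^T$, and let $P_{Z_1}$ be the projection onto the column space of $Z_1$. We call $Z$ *bounded* if, for a constant $L\ge1$:

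1. $N\le Ln$, and $q_i\le Ln$ and $\|K_i\|\le L$ for each $i$;
2. $Z_1^TZ_1\succeq I/L$, and $\|(I-P_{Z_1})Z_j\|_F^2\ge n/L$ for $j\ge2$; and
3. $N-\operatorname{rank}(Z)\ge2n$.

**Corollary 2.** *Let $Z$ be bounded, and suppose that $\|\sum_{i=0}^rh_iK_i\|_F^2\ge n\|h\|^2/L$ for all $h$. There are $\eta,c,C>0$ such that, for large $n$, the sampler is fast for every $X$ with $\operatorname{rank}_\eta(X)\le cn$, and part 2 of Corollary 1 holds.*

It is known that variance components can have a bimodal posterior [9], and that a prior on many mean parameters can make the posterior of a variance inconsistent [6]. The second effect is the main obstacle here. When $p\asymp N$, the posterior need not concentrate at $v^*$, and it may concentrate at the boundary $v_1=0$. A Bernstein–von Mises argument at the truth is therefore unavailable. We instead prove a trace inequality which shows that, below the threshold, no $X$ can create a second mode in the limiting likelihood.

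Section 2 defines the sampler, and Section 3 contains the convergence analysis. Section 4 discusses the scope of the results. The lemmas are proven in the Appendix.

## 2. The block Gibbs sampler

Replacing $y$ by $y-X\mu$, we may assume that $\mu=0$. Put $Z_0=I$, $q_0=N$ and $u_0=y-X\beta-\sum_{i\ge1}Z_iu_i$, and define
$$K_X=X\Sigma X^T,\qquad \Gamma=\Gamma(v)=K_X+\sum_{i=0}^rv_iK_i,\qquad G=\Gamma^{-1}.$$
Given $\theta$, the variance components are independent, with
$$v_i\sim(2b_i+\|u_i\|^2)\big/\chi^2_{q_i+2a_i}. \tag{2}$$
Given $v$, the density of $\theta$ is proportional to $\exp\{-\frac12\beta^T\Sigma^{-1}\beta-\frac12\sum_{i=0}^r\|u_i\|^2/v_i\}$. In particular, for $0\le i\le r$,
$$u_i/\sqrt{v_i}\ \big|\ v\ \sim\ \mathrm N\big(\sqrt{v_i}\,Z_i^TGy,\ I-v_iZ_i^TGZ_i\big). \tag{3}$$
Since $v_iK_i\preceq\Gamma$, the squared norm of this mean is at most $y^TGy$.

Let $\pi$ be the posterior law of $v$, which we identify with the law of $t=(\log v_0,\dots,\log v_r)$. The density of $t$ is proportional to $e^{-f}$, where
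$$f=\frac{\ell(v)}2+\sum_{i=0}^r\Big(a_i\log v_i+\frac{b_i}{v_i}\Big),\qquad \ell(v)=\log\frac{\det\Gamma}{\det(K_X+I)}+y^TGy. \tag{4}$$
The $v$-iterates form a Markov chain. Its kernel $P$ is reversible and nonnegative definite on $L^2(\pi)$ [10]. The $m$th iterate of the full chain is generated from the $(m-1)$th value of $v$, so
$$\|P^m(v,\cdot)-\pi\|_{\rm TV}\le d_m(v)\le\|P^{m-1}(v,\cdot)-\pi\|_{\rm TV}. \tag{5}$$

Under (1), the covariance matrix of $y$ is $\Gamma_*=K_*+\sum_iv_i^*K_i$, where $K_*=X\Sigma^{1/2}S\Sigma^{1/2}X^T\preceq K_X$. The population version of $\ell$ is
$$\bar\ell(v)=\log\frac{\det\Gamma}{\det(K_X+I)}+\operatorname{tr}(G\Gamma_*).$$
Both functions are smooth on $\mathcal D=(0,\infty)\times[0,\infty)^r$. For $R\ge1$, let $B_R=[1/R,R]\times[0,R]^r$.

## 3. Convergence analysis of the block Gibbs sampler

We need a measure of how well a set of variance components is identified. For $J\subset\{0,\dots,r\}$ containing $0$ and $h\in\mathbb R^J$, put
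$$U[h]=\sum_{j\in J}h_jv_j^*K_j,\qquad U_*=\sum_{j\in J}v_j^*K_j,\qquad \mathcal I_J=\min_{\|h\|_\infty=1}\operatorname{tr}\big((U_*^{-1}U[h])^2\big).$$
The trace is twice the Fisher information for $(\log v_j)_{j\in J}$ in the direction $h$, in the model that contains only these components. From now on, constants may depend on $r$, $L$, $\varepsilon$, $v^*$, $\mathcal K$, the $a_i$ and $b_i$, and a fixed $\kappa\ge1$.

**Theorem 1.** *Let $Z$ be bounded. There are $\eta,c,C>0$ such that, for all large $n$, the sampler is fast whenever one of the following holds.*

1. *For $J=\{0,2,\dots,r\}$, the condition number of $Z_1^TU_*^{-1}Z_1$ is at most $\kappa$, $\mathcal I_J\ge100\kappa n$, and $\operatorname{rank}_\eta(X)\le(1-\varepsilon)n$.*
2. *For $J=\{0,1,\dots,r\}$ and some $k\in[n/L,n]$, we have $\mathcal I_J\ge100k$ and $\operatorname{rank}_\eta(X)\le k$.*

**Theorem 2.** *Let $Z$ be bounded and let $S=0$. There are $\eta,c>0$ such that, for all large $n$, all $p\ge(1+\varepsilon)n$, and all $\mu$ and $\Sigma$, the sampler is slow for some $N\times p$ matrix $X$. On the same event, the spectral gap of $P$ is at most $e^{-cN}$.*

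We first derive the corollaries.

*Proof of Corollary 1.* The matrix $Z^TZ$ is diagonal, and its diagonal entries are the group sizes. Hence $Z$ is bounded. For $J=\{0\}$, we have $\mathcal I_J=N$, and we may take $\kappa=g_+/g_-$. Apply case 1 of Theorem 1, and Theorem 2. ∎

*Proof of Corollary 2.* For $J=\{0,\dots,r\}$, we have $U_*\preceq CI$, so $\mathcal I_J\ge cn$. Enlarge $L$ if necessary. Apply case 2 of Theorem 1 with $k=\min\{n,\mathcal I_J/100\}$, and Theorem 2. ∎

The proofs of the theorems rest on seven lemmas. In all of them $Z$ is bounded and $n$ is large. "With high probability" means with probability at least $1-e^{-cn}$ over the data, where $c>0$ may depend on the constants in the statement. Note that decreasing $\eta$ only strengthens the hypotheses.

**Lemma 1.** *On each $B_R$, the function $\bar\ell/n$ and its derivatives of order at most three are bounded by a constant depending on $R$. There is a constant $C_0$ with the following property. Given $R$ and $\delta>0$, if $\eta$ is small enough, then with high probability $\|\ell-\bar\ell\|_{C^2(B_R)}\le\delta n$ and*
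$$y^T(K_X+I)^{-1}y\le C_0n. \tag{6}$$

Fix a constant $c_*>0$, and call an index $i$ *visible* if $\operatorname{tr}(K_i(K_X+I)^{-1})\ge c_*n$. Appendix A shows that, for a suitable $c_*$, all indices are visible under the hypotheses of Theorem 1. For $v\in\mathcal K$, let $\nu_v$ be the uniform law on the cube of side $e^{-n}$ centered at $t=\log v$.

**Lemma 2.** *There is a constant $D_0$, and for every $D$ there are $R$ and $\eta$, such that the following hold with high probability if $\operatorname{rank}_\eta(X)\le3n/2$:*

1. *$\nu_v\le e^{D_0n}\pi$ for all $v\in\mathcal K$;*
2. *$\pi(v_0<1/R,\text{ or }v_i>R\text{ for some visible }i)\le e^{-Dn}$.*

**Lemma 3.** *If (6) holds and $v_0,v_0'\ge1/R$, then $\|P(v,\cdot)-P(v',\cdot)\|_{\rm TV}\le C_R\sqrt n\,\|t-t'\|$.*

The next lemma is where the threshold arises. We call $v\in\mathcal D$ *stationary* for a function $F$ if $\partial_iF(v)\ge0$ and $v_i\,\partial_iF(v)=0$ for all $i$.

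**Lemma 4.** *Take a sequence of models satisfying the hypotheses of Theorem 1, with $n\to\infty$ and $\eta\to0$. Suppose that $\bar\ell/n\to F$ in $C^2(B_R)$ for every $R$. Then $F$ has exactly one stationary point $\hat v$. It has $\hat v_j>0$ for $j\ne1$, and one of the following holds.*

(a) *$\nabla F(\hat v)=0$, and $\nabla^2F(\hat v)$ is positive definite.*

(b) *$\hat v_1=0$, $\partial_1F(\hat v)>0$, and the Hessian in the other coordinates is positive definite at $\hat v$.*

**Lemma 5.** *Assume the hypotheses of Theorem 1. For every $R$, there are $\eta$ and $C$ such that the following holds with high probability. If $\varphi_1,\varphi_2$ are $[0,1]$-valued Lipschitz functions of $t$ with $\varphi_1\varphi_2=0$, then*
$$\min_{i=1,2}\int\varphi_i\,d\pi\le C\int\big(\|\nabla_t\varphi_1\|+\|\nabla_t\varphi_2\|\big)\,d\pi+2\pi(B_R^c).$$

*Proof of Theorem 1.* We use the conductance method of Lovász and Simonovits [11]. Apply Lemma 2 with $D=2D_0+3$, so that $s:=\pi(B_R^c)\le e^{-Dn}$. Work on the event where (6) and the conclusions of Lemmas 2 and 5 hold.

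For a Borel set $A$, let $\mathcal Q(A)=\int_AP(t,A^c)\,d\pi$. Define
$$A_1=\{t\in A\cap B_R:P(t,A^c)<\tfrac14\},\qquad A_2=\{t\in A^c\cap B_R:P(t,A)<\tfrac14\},$$
and $A_3=(A_1\cup A_2)^c$. Since $\mathcal Q(A)=\mathcal Q(A^c)$, we have $\pi(A_3)\le8\mathcal Q(A)+s$.

By Lemma 3, the distance between $A_1$ and $A_2$ is at least $2c/\sqrt n$. Apply Lemma 5 to $\varphi_i=(1-\sqrt n\operatorname{dist}(t,A_i)/c)_+$, taking $\varphi_i=0$ if $A_i$ is empty. The gradients vanish almost everywhere outside $A_3$. Hence $\min_{i=1,2}\pi(A_i)\le C\sqrt n\,\pi(A_3)+2s$, and so
$$\min\{\pi(A),\pi(A^c)\}\le M(\mathcal Q(A)+s),\qquad M=C\sqrt n. \tag{7}$$

Let $\mathcal E(\varphi)=\langle\varphi,(I-P)\varphi\rangle_\pi$. Suppose that $\varphi\ge0$ is bounded and $\pi(\varphi>0)\le1/2$. Integrating (7) over the level sets of $\varphi^2$ and using Cauchy–Schwarz gives
$$\|\varphi\|_2^2\le M\sqrt{2\mathcal E(\varphi)}\,\|\varphi\|_2+Ms\|\varphi\|_\infty^2.$$
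Thus $\|\varphi\|_2^2\le2M^2\mathcal E(\varphi)+2Ms\|\varphi\|_\infty^2$. For any bounded $\varphi\ge0$, apply this to the positive and negative parts of $\varphi$ minus its median. The result is
$$\operatorname{Var}_\pi\varphi\le2M^2\mathcal E(\varphi)+4Ms\|\varphi\|^2_\infty.$$

Since $P^2\preceq P$, we also have $\operatorname{Var}_\pi(P\varphi)\le\operatorname{Var}_\pi\varphi-\mathcal E(\varphi)$. Start from $\varphi=d\nu_v/d\pi\le e^{D_0n}$ and iterate the last two inequalities. This yields
$$\|\nu_vP^m-\pi\|_{\rm TV}^2\le\operatorname{Var}_\pi(P^m\varphi)\le e^{2D_0n}\big(e^{-m/(2M^2)}+4Ms\big),$$
which is at most $e^{-2n}$ for $m\ge Cn^2$. Finally, Lemma 3 gives
$$\|P^m(v,\cdot)-\nu_vP^m\|_{\rm TV}\le C\sqrt n\,e^{-n}\qquad(m\ge1,\ v\in\mathcal K). \tag{8}$$
The theorem follows from (5), because $n\le N\le Ln$. ∎

We now construct the matrix in Theorem 2. Rotating $u_1$ does not change $P$, so we may assume that the columns $z_1,\dots,z_n$ of $Z_1$ are orthogonal. Let $\rho>0$ be a small constant, and put $\delta=\rho^3$, $n'=n-\lceil\rho n\rceil$ and $k=\lfloor\varepsilon n\rfloor$. Choose orthonormal vectors $w_1,\dots,w_{n'},w_1',\dots,w_k'$ orthogonal to the columns of $Z$. For a large constant $\Lambda\ge1/\delta$, choose $X$ so that
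$$K_X=\Lambda^2\sum_{j\le n'}(z_j+\delta w_j)(z_j+\delta w_j)^T+2v_0^*\sum_{j\le k}w_j'w_j'^T. \tag{9}$$
This is possible for every $\Sigma$ and every $p\ge(1+\varepsilon)n$.

We have $(K_X+I)^{-1}\succeq I-P_X$, where $P_X$ projects onto the column space of $X$. That space lies in the span of the $z_j$, $w_j$ and $w_j'$. Hence every index $i\ne1$ is visible, with $c_*=1/L$.

Let $R$ be given by Lemma 2 with $D=D_0+1$. Enlarge it so that $B_{R/2}$ contains $\mathcal K$ and $v^*$. This $R$ does not depend on $\rho$ or $\Lambda$. Define
$$\mathcal T=\{v:\ 1/R\le v_0\le R,\ \ v_1\le\rho^{-3},\ \ v_j\le R\text{ for }j\ge2\}.$$

**Lemma 6.** *If $\rho$ is small enough and (6) holds, then $P(v,\{v_1>\rho^{-3}\})\le e^{-cn}$ for all $v\in\mathcal T$.*

**Lemma 7.** *If $\rho$ is small enough, and then $\Lambda$ is large and $\eta$ is small enough, then $\pi(\mathcal T)\le e^{-cn}$ with high probability.*

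*Proof of Theorem 2.* Choose the constants as in Lemmas 6 and 7, with $\rho^{-3}\ge R$. Start the chain from $\nu_v$, which is supported in $\mathcal T$. Since $\nu_vP^m\le e^{D_0n}\pi$, each iterate violates the constraints on $(v_j)_{j\ne1}$ with probability at most $e^{-n}$. Together with Lemma 6, this gives
$$\nu_vP^m(\mathcal T)\ge1-m(e^{-n}+e^{-cn}).$$
Lemma 7, (8) and (5) now show that the sampler is slow, after $c$ is decreased.

For the spectral gap, note that $\|\nu_vP^m-\pi\|_{\rm TV}\le e^{D_0n}(1-\mathrm{gap})^m$. The left side exceeds $1/2$ at $m=\lfloor e^{cN}\rfloor$, so $\mathrm{gap}\le Cne^{-cN}$. Decrease $c$ once more. ∎

## 4. Discussion

In the random intercept model, the covariates in (9) are easy to describe. Those in the first sum are nearly constant within groups, and they absorb most of the group effects. Those in the second sum explain less variation than the prior expects, which pushes $v_0$ below $v_0^*$. The likelihood can restore the missing variance through a very large $v_1$, acting on the slight within-group variation of the first set. The few unabsorbed groups form a barrier that keeps the sampler away from this solution.

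The slowdown is not a failure of identifiability. In this example, both variance components can still be estimated at rate $N^{-1/2}$ from the residuals of $y$ on $X$. Moreover, $\mathcal K$ can be any compact set chosen in advance, and chains from all starting values in $\mathcal K$ stay in the same set $\mathcal T$ of negligible posterior mass.

Several questions remain. We have not optimized the constant $100$, and we do not expect the bound $N^2$ to be sharp. When several variance components are about equally well identified, Corollary 2 gives only the order of the threshold. Finally, the threshold concerns the worst $X$ of a given size, and particular families of larger matrices may well give fast chains.

## Appendix A: Preliminary results

We use four standard facts.

**(F1)** If $\Gamma\succ0$ and $H$ has full column rank, then $\Gamma^{-1}\succeq H(H^T\Gamma H)^{-1}H^T$.

**(F2)** For symmetric $Y$, the quantity $\operatorname{tr}(GYGY)$ is nondecreasing in $G\succeq0$.

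**(F3)** Let $g$ be a normal vector of dimension $O(n)$, with $\|\mathrm Eg\|^2=O(n)$ and $\|\operatorname{Cov}g\|=O(1)$. If $\|A\|=O(1)$ and $\delta>0$ is fixed, then $|g^TAg-\mathrm E\,g^TAg|\le\delta n$ with probability at least $1-e^{-cn}$.

**(F4)** (Bakry and Ledoux [4].) Let $\nu$ have density $e^{-W}$ on a convex set, with $\nabla^2W\succeq\alpha I$. Then $\int|\varphi|\,d\nu\le C\alpha^{-1/2}\int\|\nabla\varphi\|\,d\nu$ for every Lipschitz $\varphi$ with median zero, where $C$ is universal.

Next we check that all indices are visible under the hypotheses of Theorem 1. The left singular vectors of $X\Sigma^{1/2}$ whose singular values exceed $\eta$ will be called the *leading directions*. Let $k_0$ be their number, and let $\Pi$ project onto their orthogonal complement. Then $(K_X+I)^{-1}\succeq\Pi/2$. Also, $\operatorname{tr}(\Pi K_i)$ is at least the sum of all but the $k_0$ largest eigenvalues of $K_i$.

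For $i=1$ in case 1, this sum is at least $\varepsilon n/L$. For $i\in J$, the matrix $v_i^*Z_i^TU_*^{-1}Z_i$ has eigenvalues in $[0,1]$, has trace at least $\mathcal I_J$, and is dominated by $(v_i^*/v_0^*)Z_i^TZ_i$. So the sum is at least $(v_0^*/v_i^*)(\mathcal I_J-k_0)\ge cn$.

## Appendix B: Proofs of Lemmas 1–3

*Proof of Lemma 1.* Put $y'=(K_X+I)^{-1/2}y$ and $\Gamma'=(K_X+I)^{-1/2}\Gamma(K_X+I)^{-1/2}$. Then $\ell=\log\det\Gamma'+y'^T\Gamma'^{-1}y'$, and $\bar\ell$ is obtained by replacing $y'y'^T$ with $\operatorname{Cov}y'$.

The vector $y'$ is normal, with $\|\operatorname{Cov}y'\|\le C$ and $\|\mathrm Ey'\|^2\le\eta n$. So (F3) gives (6).

The matrix $\Gamma'$ is affine in $v$ with bounded coefficients, and $\Gamma'\succeq I/R$ on $B_R$. This bounds the derivatives of $\bar\ell/n$ up to order three. On the event (6), it also bounds those of $\ell/n$.

Each derivative of $\ell-\bar\ell$ of order at most two has the form $y'^TAy'-\operatorname{tr}(A\operatorname{Cov}y')$ with $\|A\|\le C_R$. Its mean is at most $C_R\eta n$ in absolute value. Apply (F3) on a sufficiently fine finite net of $B_R$, and use the derivative bounds between net points. ∎

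*Proof of Lemma 2.* Let $H$ be an orthonormal basis for the orthogonal complement of the columns of $Z$ and the leading directions. It has at least $n/2$ columns, and $H^T\Gamma H\preceq(v_0+\eta^2)I$. By (F1), $G\succeq HH^T/(v_0+\eta^2)$. Define
$$\Psi(v)=\log\frac{\det(\Gamma+v_0^*I/2)}{\det(K_X+I)}+\frac{v_0^*n}{8(v_0+\eta^2)}.$$
For every $i$, the first term is at least $\log\det(I+v_iZ_i^T(K_X+I)^{-1}Z_i)-Cn$. The eigenvalues of $Z_i^T(K_X+I)^{-1}Z_i$ lie in $[0,L]$. So, by concavity, this log determinant is at least $(c_*n/L)\log(1+v_i)$ when $i$ is visible.

Also, $\Gamma_*\succeq v_0^*I$, and $\log x+a/x\ge\log(x+a)$ for $a,x>0$. Splitting $v_0^*\operatorname{tr}G$ into two halves gives $\bar\ell\ge\Psi$. Thus
$$\bar\ell(v)\ \ge\ \Psi(v)\ \ge\ n\Big(c\max_{i\text{ visible}}\log(1+v_i)+\frac{c}{v_0+\eta^2}-C\Big). \tag{10}$$

Let $\mathcal A$ be the event $\|H^Ty\|^2\ge v_0^*n/4$. Conditionally on $y-e$, the variable $\|H^Ty\|^2/v_0^*$ is noncentral chi-squared with at least $n/2$ degrees of freedom. So $\mathcal A$ has high probability. The same conditioning gives $\mathrm E\,e^{-y^TGy/4}\le\det(I+v_0^*G/2)^{-1/2}$. On $\mathcal A$, we have $y^TGy\ge v_0^*n/(4(v_0+\eta^2))$. Therefore
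$$\mathrm E\big[e^{-\ell(v)/2}1_{\mathcal A}\big]\le e^{-\Psi(v)/2}.$$

Integrate against the prior and use Markov's inequality. For any fixed set, with high probability the prior integral of $e^{-\ell/2}$ over that set is at most $e^n\sup e^{-\Psi/2}$, with the supremum taken over the set. By (10), the integral over the whole space is at most $e^{Cn}$. The integral over the set in part 2 is at most $e^{-D'n}$, where $D'$ can be made arbitrarily large by the choice of $R$ and $\eta$.

On the event (6), we have $\ell\le Cn$ on a fixed neighborhood of $\mathcal K$. Hence the normalizing constant is at least $e^{-Cn}$, which gives part 2. The posterior density of $t$ is at least $e^{-Cn}$ on that neighborhood, which gives part 1. ∎

*Proof of Lemma 3.* It suffices to bound the distance between the two conditional laws of $\theta$. The derivative in $t_i$ of the log conditional density is $\|u_i\|^2/(2v_i)$ minus its conditional mean. By (3), its variance is at most $q_i/2+y^TGy$. This is at most $C_Rn$, because $\Gamma\succeq(K_X+I)/R$. Integrate along the segment from $t$ to $t'$. ∎

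## Appendix C: Proof of Lemma 4

We may assume that the whole sequence falls under one case of Theorem 1. We treat case 1, and note the changes for case 2 after Step 4. Fix a stationary point $v$ of $F$. Let $U=\sum_{j\in J}v_jK_j$ and $V=U+v_1K_1$. For a matrix $Y$, write $\widetilde Y=G^{1/2}YG^{1/2}$. Define
$$T[h]=\widetilde{U[h]},\qquad T_0=\widetilde U,\qquad T_X=\widetilde{K_X},\qquad Q=\widetilde{K_X}-\widetilde{K_*},\qquad A=\widetilde{K_1}/\alpha,$$
where $\alpha=\|Z_1^TV^{-1}Z_1\|$ is bounded away from $0$ and $\infty$. Then
$$0\preceq Q\preceq T_X,\qquad 0\preceq T_0\preceq I-T_X,\qquad 0\preceq A\preceq I.$$
Moreover, $T_X$ is within $o(1)$, in operator norm, of a matrix of rank at most $(1-\varepsilon)n$.

Pass to a subsequence along which $\alpha$ converges, as does $n^{-1}\operatorname{tr}$ of every product of these matrices. Write $\tau(Y)=\lim n^{-1}\operatorname{tr}Y$, and write $|Y|=\tau(Y^2)^{1/2}$ for symmetric $Y$. In particular, $|Q|\le1$. Put
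$$\Delta=\sum_i(v_i^*-v_i)\widetilde{K_i},\qquad E=\widetilde{\Gamma_*}-I=\Delta-Q.$$
Let $x\in\mathbb R^{r+1}$ and $Y=\sum_ix_i\widetilde{K_i}$. Differentiating $\bar\ell$ gives
$$x^T\nabla F(v)=-\tau(YE),\qquad x^T\nabla^2F(v)\,x=|Y|^2+2\tau(Y^2E). \tag{11}$$

*Step 1: the components in $J$ are close to their true values.* Stationarity gives $(v^*-v)^T\nabla F\ge0$, that is, $\tau(\Delta E)\le0$. Since $Q=\Delta-E$, it follows that $|\Delta|^2+|E|^2\le|Q|^2\le1$.

Put $h^*_j=1-v_j/v_j^*$ for $j\in J$, and let $a=\|h^*\|_\infty$. Then $\Delta$ is $T[h^*]$ plus a multiple of $A$. Let $H$ be a basis for the orthogonal complement of the columns of $Z_1$ and the leading directions. We have $H^T\Gamma H\preceq(1+a+o(1))H^TU_*H$. By (F1),
$$G\succeq(1+a+o(1))^{-1}U_*^{-1/2}\,\Pi\,U_*^{-1/2},$$
where $\Pi$ projects onto the column space of $U_*^{1/2}H$. This projection has corank at most $2n$, and $\Pi U_*^{-1/2}Z_1=0$.

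Compression by $\Pi$ lowers the squared Frobenius norm of a symmetric matrix $Y$ by at most $4n\|Y\|^2$. Also, $\|U_*^{-1/2}U[h]U_*^{-1/2}\|\le\|h\|_\infty$. With $s=\sqrt{100\kappa-4}$, (F2) therefore gives
$$|T[h]+xA|\ge s\|h\|_\infty/(1+a)\qquad\text{for all }h\in\mathbb R^J,\ x\in\mathbb R. \tag{12}$$
Applying this to $\Delta$ yields $a\le1/(s-1)$. Hence $v_j>0$ and $\partial_jF(v)=0$ for $j\in J$.

Put $\omega=1/(s-2)$. Then $\omega^2\le1/(60\kappa)$, $\omega\le0.13$, and $(1+a)/(1-a)\le s\omega\le1.26$. Since $(1-a)U_*\preceq U\preceq(1+a)U_*$, we obtain from (12) that
$$\pm T[h]\ \preceq\ \frac{\|h\|_\infty}{1-a}\,T_0\ \preceq\ \omega\,|T[h]|\,T_0. \tag{13}$$
In addition, $Z_1^TV^{-1}Z_1=((Z_1^TU^{-1}Z_1)^{-1}+v_1I)^{-1}$ has condition number at most $\kappa'=1.26\kappa$.

*Step 2: the rank inequality.* Let $\Pi_1$ project onto the $n$-dimensional column space of $V^{-1/2}Z_1$, and let $B=V^{1/2}GV^{1/2}$. Then $0\preceq B\preceq I$, $\operatorname{tr}(I-B)=\operatorname{tr}T_X$, and $V^{-1/2}K_1V^{-1/2}\succeq(\alpha/\kappa')\Pi_1$. Consequently,
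$$\kappa'\operatorname{tr}A\ge\operatorname{tr}(B\Pi_1)\ge n-\operatorname{tr}T_X.$$
The rank hypothesis gives $\tau(T_X)+\tau(T_X(I-T_X))=\tau(I-(I-T_X)^2)\le1-\varepsilon$. Since $\tau(T_0Q)\le\tau((I-T_X)T_X)$, we conclude that
$$\kappa'\tau(A)\ \ge\ \varepsilon+\tau(T_0Q). \tag{14}$$
In words, the distortion that $X$ causes in the other components is controlled by the part of factor 1 that $X$ leaves unabsorbed. This is the only step that needs the rank to be below $n$, and not just of order $n$.

Since $A$ has rank $n$, we have $0<\tau(A)\le|A|$. Put $\varrho=\tau(A^3)/|A|^2$. By Cauchy–Schwarz, $\tau(A)\le|A|^2/\tau(A)\le\varrho\le1$.

*Step 3: curvature in the direction of $v_1$.* Suppose that $\partial_1F(v)=0$. By (11), $E$ is then orthogonal to $A$ and to every $T[h]$. So $\Delta$ is the projection of $Q$ onto their span. With $T=T[h^*]$, this means that
$$\Delta=T^\perp+\gamma A,\qquad T^\perp=T-\frac{\tau(AT)}{|A|^2}A,\qquad \gamma=\frac{\tau(AQ)}{|A|^2}\ge0,$$
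and that $|T^\perp|^2=\tau(T^\perp Q)$.

Let $\vartheta=\omega|T|$ and $\omega'=\omega^2/(1-\omega^2)\le1/(59\kappa)$. By (13), $\pm T\preceq\vartheta T_0\preceq\vartheta I$, so $|\tau(AT)|\le\vartheta\tau(A)$. Using (14),
$$\frac{\vartheta^2}{\omega'}=|T|^2-\vartheta^2\le|T^\perp|^2=\tau(TQ)-\gamma\,\tau(AT)\le\vartheta(\kappa'+\gamma)\tau(A).$$
Thus $\vartheta\le\omega'(\kappa'+\gamma)\tau(A)$, and
$$\tau(A^2T^\perp)\ge-\vartheta|A|^2-\vartheta\tau(A)\varrho\ge-2\omega'(\kappa'+\gamma)\varrho\,|A|^2.$$
Next, Cauchy–Schwarz and $Q^2\preceq Q$ give $\tau(A^2Q)\le(\tau(A^3)\tau(AQ))^{1/2}=|A|^2\sqrt{\gamma\varrho}$. Since $E=T^\perp+\gamma A-Q$,
$$\frac{\tau(A^2E)}{|A|^2}\ge(1-2\omega')\gamma\varrho-\sqrt{\gamma\varrho}-2\omega'\kappa'\ge-\frac1{4(1-2\omega')}-2\omega'\kappa'.$$
Inserting the bounds on $\omega'$ and $\kappa'$ yields
$$|A|^2+2\tau(A^2E)\ge0.39\,|A|^2. \tag{15}$$

*Step 4: the Hessian.* Now let $T=T[h]$ for an arbitrary $h$. By (13), $\|T\|\le\omega|T|$. Since $|E|\le1$ and $\tau(A)\le|A|$,
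$$|\tau(T^2E)|\le\omega|T|^2,\qquad |\tau(TA)|\le\omega|T||A|,\qquad |\tau(TAE)|\le\omega|T||A|.$$
The first bound, with (11) and (12), shows that the Hessian in the coordinates of $J$ is positive definite. So (b) holds at $v$ if $\partial_1F(v)>0$. If $\partial_1F(v)=0$, then (15) shows that, for $Y=T+xA$,
$$|Y|^2+2\tau(Y^2E)\ge0.74\,|T|^2-0.78\,|T|\,|xA|+0.39\,|xA|^2.$$
The right side is positive unless $h=0$ and $x=0$. So (a) holds at $v$.

In case 2 of Theorem 1, normalize traces by $k$, set $\kappa=1$ and $V=U$, and omit $A$. Let $H$ be orthogonal to the leading directions only. Step 1 and the first bound of Step 4 then show that every stationary point has positive coordinates and satisfies (a).

*Step 5: uniqueness.* We use a mountain pass argument, in the spirit of [12]. By (10), $F$ has compact sublevel sets in $\mathcal D$. So it has a minimizer, which is stationary. By (a) and (b), every stationary point is a strict local minimum.

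Suppose that there are two stationary points. Let $b$ be the infimum of the levels at which they lie in one component of a sublevel set. Intersecting these nested components gives a compact connected set $\mathcal C\subset\{F\le b\}$ that contains both. No stationary point in $\mathcal C$ has $F=b$, since such a point would be isolated in $\mathcal C$.

For small $x>0$, the continuous map $v\mapsto(v-x\nabla F(v))_+$ fixes the stationary points and strictly decreases $F$ at every other point of $\mathcal C$. The image of $\mathcal C$ is thus compact and connected, contains both points, and lies in $\{F<b\}$. This contradicts the definition of $b$. ∎

## Appendix D: Proof of Lemma 5

By Lemma 1, it suffices to find $\delta>0$ such that the inequality holds with $C=1/\delta$ whenever $n\ge1/\delta$, the rank hypothesis holds with $\eta=\delta$, and $\|\ell-\bar\ell\|_{C^2(B_{1/\delta})}\le\delta n$.

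Suppose that there is no such $\delta$, and take counterexamples with $\delta\to0$. By Lemma 1 and the Arzelà–Ascoli theorem, along a subsequence both $\bar\ell/n$ and $\ell/n$ converge to some $F$ in $C^2$ on compact subsets of $\mathcal D$. We prove the inequality along this subsequence with a fixed constant, which is a contradiction. Constants below may depend on $F$. Let $\hat v$ be as in Lemma 4.

We integrate by parts as in Bakry et al. [3]. Call a $[0,1]$-valued function $\chi$, supported in a compact subset of $\mathcal D$, a *good cutoff* if $\|\nabla_t\chi\|\le C$ and, for some index $i$ and a fixed sign, $\pm\partial f/\partial t_i\ge c\sqrt n$ on its support. For a $[0,1]$-valued Lipschitz $\varphi$, we have $\int\varphi\chi\,\partial_{t_i}f\,d\pi=\int\partial_{t_i}(\varphi\chi)\,d\pi$. Hence a good cutoff satisfies
$$\int\varphi\chi\,d\pi\le Cn^{-1/2}\int(\|\nabla_t\varphi\|+\varphi)\,d\pi. \tag{16}$$

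By (4),
$$\frac{\partial f}{\partial t_i}=\frac{v_i}2\,\partial_i\ell+a_i-\frac{b_i}{v_i}.$$
Let $x\in\mathcal D$ with $x\ne\hat v$. Since $x$ is not stationary, there is an $i$ for which one of the following holds.

- $\partial_iF(x)<0$. Then $\partial f/\partial t_i\le-cnv_i+a_i-b_i/v_i\le-c'\sqrt n$ near $x$.
- $\partial_iF(x)>0$ and $x_i>0$. Then $\partial f/\partial t_i\ge cn$ near $x$.

Smooth bump functions of $v$ have bounded $t$-gradients. So each such $x$ has a good cutoff that equals one near $x$.

Now let $\mathcal N$ be a small fixed box that is a neighborhood of $\hat v$ in $\mathcal D$. If $c_1$ is small, then $\partial f/\partial t_1\le-c\sqrt n$ at points near $\mathcal N$ with $v_1\le2c_1/\sqrt n$. In case (b), if $C_1$ is large, then $\partial f/\partial t_1\ge c\sqrt n$ at points near $\mathcal N$ with $v_1\ge C_1/(2\sqrt n)$. Smooth step functions of $\sqrt n\,v_1$ also have bounded $t$-gradients. Define
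$$\Omega=\begin{cases}\mathcal N\cap\{\sqrt n\,v_1\ge c_1\}&\text{in case (a),}\\ \mathcal N\cap\{c_1\le\sqrt n\,v_1\le C_1\}&\text{in case (b).}\end{cases}$$
By compactness, a bounded number of good cutoffs have sum at least one on $B_R\setminus\Omega$. Summing (16) and absorbing the term $Cn^{-1/2}\int\varphi\,d\pi$, we get
$$\int\varphi\,d\pi\le2\int_\Omega\varphi\,d\pi+C\int\|\nabla_t\varphi\|\,d\pi+2\pi(B_R^c). \tag{17}$$

The set $\Omega$ is convex in $v$. The negative log density of $v$ has Hessian
$$\tfrac12\nabla^2\ell+\operatorname{diag}\big(2b_i/v_i^3-(a_i+1)/v_i^2\big),$$
and the entries of the diagonal matrix are bounded below. In case (a), this Hessian is $\succeq cnI$ on $\Omega$ by Lemma 4. The same holds in case (b): the block that omits index $1$ is $\succeq cnI$, the entries of $\nabla^2\ell$ are $O(n)$, and the diagonal entry with index $1$ is at least $cn^{3/2}$.

Since $\varphi_1\varphi_2=0$, one of the two functions, say $\varphi$, has median zero under $\pi(\cdot\,|\,\Omega)$. On $\Omega$, we have $\|\nabla_v\varphi\|\le C\sqrt n\,\|\nabla_t\varphi\|$. So (F4) gives $\int_\Omega\varphi\,d\pi\le C\int_\Omega\|\nabla_t\varphi\|\,d\pi$. Substitute this into (17). ∎

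## Appendix E: Proof of Lemma 6

In this appendix and the next, constants do not depend on $\rho$ or $\Lambda$, except for those in the exponents of probabilities.

Let $v\in\mathcal T$, and put $\Gamma_0=\Gamma-v_1K_1$ and $W=Z_1^T\Gamma_0^{-1}Z_1$. Write $Z_1=(Z'\ Z'')$, where $Z'$ has $n'$ columns. Since $z_j=(z_j+\delta w_j)-\delta w_j$, (9) gives
$$\|\Gamma_0^{-1/2}Z'\|\le1/\Lambda+\delta\sqrt R\le C\delta.$$
Since $K_XZ''=0$, (F1) gives $Z''^T\Gamma_0^{-1}Z''\succeq cI$. So the $n'$ smallest eigenvalues of $W$ are at most $C\delta^2$, and the other $\lceil\rho n\rceil$ are at least $c$.

Now $Z_1^TG=(I+v_1W)^{-1}Z_1^T\Gamma_0^{-1}$, and $y^T\Gamma_0^{-1}y\le Cn$ by (6). Let $s_1,\dots,s_n$ be the eigenvalues of $W$. By (3),
$$\mathrm E\Big[\frac{\|u_1\|^2}{v_1}\,\Big|\,v\Big]\le n-\sum_j\frac{v_1s_j}{1+v_1s_j}+Cn\max_j\frac{v_1s_j}{(1+v_1s_j)^2}.$$
The right side is always at most $Cn$. If $\rho^{-2}\le v_1\le\rho^{-3}$, then it is at most $n-\rho n+C\rho^2n\le(1-\rho/2)n$, because $\delta^2v_1\le\rho^3$.

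Let $v_1'$ be the next value of $v_1$. Apply (F3) to $\|u_1\|^2/v_1$, and the chi-squared tail bound to the denominator in (2). With probability at least $1-e^{-cn}$, we get $v_1'\le v_1$ if $\rho^{-2}\le v_1\le\rho^{-3}$, and $v_1'\le C\rho^{-2}\le\rho^{-3}$ if $v_1\le\rho^{-2}$. ∎

## Appendix F: Proof of Lemma 7

Define $\mathcal T'$ in the same way as $\mathcal T$, but with the bound $v_1\le v_0^*/\delta^2$. For small $\rho$, it contains $\mathcal T$. We approximate $\bar\ell$ on $\mathcal T'$. Let $U=\sum_{j\ne1}v_jK_j$ and $U_*=\sum_{j\ne1}v_j^*K_j$. Since $S=0$, we have $\Gamma_*=U_*+v_1^*K_1$.

Let $H=(H_1\ H_2\ H_3)$, where

- $H_1$ has columns $w_j-\delta z_j/\|z_j\|^2$ for $j\le n'$;
- $H_2$ has columns $w_j'$ for $j\le k$; and
- $H_3$ is an orthonormal basis for the orthogonal complement of $\{z_j,w_j:j\le n'\}$ and the $w_j'$.

Then $H$ is a basis for the orthogonal complement of the vectors $z_j+\delta w_j$. By block inversion, $\bar\ell$ equals
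$$\log\det(H^T\Gamma H)+\operatorname{tr}\big((H^T\Gamma H)^{-1}H^T\Gamma_*H\big),$$
up to a term that does not depend on $v$ and an error of at most $C(\rho)n/\Lambda^2$ on $\mathcal T'$. Choose $\Lambda$ so that this error is at most $\rho n$.

Up to errors of $O(\delta)$ in operator norm,
$$H^T\Gamma H=(v_0+\delta^2v_1)I_{n'}\ \oplus\ (v_0+2v_0^*)I_k\ \oplus\ H_3^T(U+v_1K_1)H_3,$$
$$H^T\Gamma_*H=v_0^*I_{n'}\ \oplus\ v_0^*I_k\ \oplus\ H_3^T(U_*+v_1^*K_1)H_3.$$
The first matrix is $\succeq I/R$ and the second is bounded, so these errors contribute $O(\delta n)$ to $\bar\ell$. The matrix $H_3^TK_1H_3$ has rank $\lceil\rho n\rceil$. Deleting it from both displays changes the log determinant by $O(n\rho\log(1/\rho))$ and the trace by $O(n\rho)$.

Put $\psi(x)=\log x+v_0^*/x$. We have shown that, on $\mathcal T'$,
$$\bar\ell(v)=\text{const}+\Phi(v)+k\,\psi(v_0+2v_0^*)+n'\big[\psi(v_0+\delta^2v_1)-\psi(v_0)\big]+O\big(n\rho\log(1/\rho)\big), \tag{18}$$
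where
$$\Phi(v)=n'\psi(v_0)+\log\det(H_3^TUH_3)+\operatorname{tr}\big((H_3^TUH_3)^{-1}H_3^TU_*H_3\big).$$
The function $\Phi$ does not involve $v_1$. Up to an additive constant it is twice a Kullback–Leibler divergence, so it is minimized at $v^*$. Its second derivatives are $O(n)$. On $\mathcal T$, the bracket in (18) is $O(\rho^3)$.

Fix a small constant $\alpha>0$, and let $v\in\mathcal T$. There are two cases.

- If $v_0\ge v_0^*-\alpha$, compare $v$ with the point obtained from $v^*$ by lowering $v_0^*$ by $2\alpha$. The function $\psi$ is increasing on $[v_0^*,\infty)$, and $\psi'\ge c$ on $[2v_0^*,3v_0^*]$. So the main terms of (18) are smaller at the new point by at least $(c\varepsilon\alpha-C\alpha^2)n$. We choose $\alpha$ to make this coefficient positive.
- If $v_0<v_0^*-\alpha$, replace $v_1$ by $(v_0^*-v_0)/\delta^2$. The main terms decrease by at least $n'[\psi(v_0^*-\alpha)-\psi(v_0^*)]$.

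Both gains are at least $c'n$, where $c'>0$ does not depend on $\rho$. For small $\rho$, it follows that
$$\inf_{\mathcal T}\bar\ell\ \ge\ \inf_{\mathcal T'}\bar\ell+c'n/2.$$

Apply Lemma 1 on a box containing $\mathcal T'$. With high probability, $|\ell-\bar\ell|\le c'n/16$ there. Since $\bar\ell/n$ is Lipschitz, there is a ball of constant radius in $\mathcal T'$ on which $\bar\ell\le\inf_{\mathcal T'}\bar\ell+c'n/8$. On this ball, $\ell\le\inf_{\mathcal T}\ell-c'n/4$. Its prior mass is bounded below independently of $n$, so $\pi(\mathcal T)\le C(\rho)e^{-c'n/8}$. ∎
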